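# The Lagrangian Duality Gap of Robust Cooperative Localization in Dense Random WSNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Shen, Wang and Varshney derived a primal-dual localization algorithm from a Lagrange dual of the Huber ranging problem. We study how much this dualization loses. Let $N$ sensors be placed uniformly at random in the unit square or cube, with fixed anchors, communication range and Huber threshold. Let the ranging errors be i.i.d. with a fixed law that has a positive density and an exponential moment. For symmetric errors, we prove that with high probability the duality gap is at least of order $N^{6/5}/\log N$ in the plane and $N^{5/4}/\log N$ in space. When all ranges are measured, we prove matching upper bounds up to logarithmic factors. For errors with positive Huber bias, such as Gaussian noise with exponential outliers, the gap is a constant fraction of the optimal value. In both cases, convergence to a critical point cannot be strengthened to convergence to a saddle point. The upper bound rests on a quadratic stability inequality for sets that are almost midpoint convex together with their complements.**

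***Index Terms*—Duality gap, Huber loss, cut cone, wireless sensor network localization**

## I. Introduction

Consider a wireless sensor network (WSN) with $N$ sensors at unknown positions $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^n$ and $m$ anchors. Let $\mathcal X$ be the set of configurations $\mathbf p$ that keep the anchors at their known positions. For a link $e=\{i,j\}\in\mathcal E$, write $\ell_e(\mathbf p)=\|\mathbf p_i-\mathbf p_j\|$, and let $d_e$ be the measured range. Robust localization asks for

$$P=\min_{\mathbf p\in\mathcal X}\mathcal J_\varepsilon(\mathbf p),\qquad \mathcal J_\varepsilon(\mathbf p)=\sum_{e\in\mathcal E}j_\varepsilon\big(d_e-\ell_e(\mathbf p)\big).\tag{1}$$

Here $j_\varepsilon(t)$ equals $t^2/2$ for $|t|\le\varepsilon$ and $\varepsilon|t|-\varepsilon^2/2$ otherwise. Zhang, Shen, Wang and Varshney [1] reformulate (1) through its Lagrange dual

$$D=\max_{\|\boldsymbol\lambda\|_\infty\le\varepsilon}\ \inf_{\mathbf p\in\mathcal X}F(\boldsymbol\lambda,\mathbf p),\qquad F(\boldsymbol\lambda,\mathbf p)=\sum_{e\in\mathcal E}\lambda_e\big(d_e-\ell_e(\mathbf p)\big)-\tfrac12\|\boldsymbol\lambda\|^2.\tag{2}$$

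They alternate between the two variables, and their main theorem concerns convergence to a critical point of (1). A natural strengthening would be convergence to a saddle point of $F$, whose multiplier would certify global optimality. The accuracy of every such certificate is limited by the duality gap $P-D$, which [1] does not estimate.

The closest earlier estimates concern the convex underestimator of [2], [3], which corresponds to restricting (2) to $\boldsymbol\lambda\le\mathbf 0$. Soares and Gomes [3] bound its gap a priori by a sum with one term per link, which is of order $N^2$ in a dense network. For squared ranges, canonical duality gives sufficient conditions for global optimality [4], and upper and lower error bounds are known for a semidefinite relaxation [5]. We know of no earlier result on the order of the gap of (2).

Let

$$\Gamma=N^{(4n-2)/(3n-1)},$$

so that $\Gamma=N^{6/5}$ for $n=2$ and $\Gamma=N^{5/4}$ for $n=3$. Our contributions are as follows; see also Table I.

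- For dense random networks with symmetric errors, we construct a mixture of one-dimensional configurations which proves $P-D\gtrsim\Gamma/\log N$. With positively biased errors, the gap is of order $N^2$.
- For complete networks with unbiased errors, we prove $P-D\lesssim\Gamma\log^8N$. The exponents $6/5$ and $5/4$ are therefore exact for these networks when the errors are symmetric.
- As a tool, we prove that a two-coloring of a convex body is within volume $O(\sqrt T)$ of a half-space coloring. Here $T$ is the measure of the pairs of one color whose midpoint has the other color.

**TABLE I. High-probability gaps under Assumption 1, where $P\asymp N^2$**

| Relaxation | Errors | Network | Gap | Statement |
|---|---|---|---|---|
| Underestimator [2], [3] | symmetric | any fixed range | $\asymp N^2$ | Remark 2 |
| Dual (2) | symmetric | any fixed range | $\gtrsim\Gamma/\log N$ | Theorem 1 |
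| Dual (2) | positive bias | any fixed range | $\asymp N^2$ | Theorem 2 |
| Dual (2) | zero bias | complete | $\lesssim\Gamma\log^8N$ | Theorem 3 |

Several ideas are borrowed. The view of Lagrangian duality as convexification is classical [6], as is the cut representation of Euclidean metrics [7]. The principle that nearly tight triangle inequalities force nearly monotone cuts comes from metric embedding theory [8], [9]. In particular, Cheeger, Kleiner and Naor [9] prove that almost monotone subsets of a Heisenberg ball are close to half-spaces on a smaller ball. We need a Euclidean statement with exponent $1/2$ that holds up to the boundary, and we prove it directly. Localizing a convex estimation problem around the truth is also standard; see, e.g., [10].

*Notation:* We put $L=\log N$ and $\boldsymbol\ell=\boldsymbol\ell(\mathbf x)$. The symbol $|\cdot|$ denotes volume or cardinality when applied to a set. Constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp,O(\cdot)$ do not depend on $N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

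*Organization:* Section II gives the model and a geometric form of (2). Section III proves the lower bounds, and Section IV proves the upper bound. Section V concludes. The longer proofs are in the appendices.

## II. Problem Reformulation

*Assumption 1:* The dimension is $n\in\{2,3\}$, and the sensors are i.i.d. uniform in $\Omega=[0,1]^n$. The $m\ge1$ anchors in $\Omega$, the range $r>0$ and the threshold $\varepsilon>0$ are fixed. Two nodes, not both anchors, are linked if their true distance is at most $r$. The measurements are $d_e=\ell_e+\xi_e$, where the $\xi_e$ are independent copies of a fixed variable $\xi$, independent of the positions. The variable $\xi$ has a positive density on $\mathbb R$, and $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$.

The risk $R(h)=\mathbb Ej_\varepsilon(\xi-h)$ is coercive, and $R''(h)=\Pr(|\xi-h|<\varepsilon)$ is positive and continuous. We call its unique minimizer $b$ the *Huber bias*. Symmetric errors have $b=0$. Adding an exponential outlier to centered Gaussian noise with a fixed positive probability gives $R'(0)<0$, and hence $b>0$. This is the type of noise simulated in [1].

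Let $\mathcal K\subset\mathbb R^{\mathcal E}$ be the closed convex hull of $\{\boldsymbol\ell(\mathbf p):\mathbf p\in\mathcal X\}$.

*Lemma 1 (Dual value):* $D=\min_{\mathbf y\in\mathcal K}\sum_e j_\varepsilon(d_e-y_e)$.

*Proof:* The function $\langle\boldsymbol\lambda,\mathbf d-\mathbf y\rangle-\|\boldsymbol\lambda\|^2/2$ is affine in $\mathbf y$, so the infimum in (2) may be taken over $\mathcal K$. It is continuous and concave in $\boldsymbol\lambda$, which ranges over a compact box. Sion's minimax theorem [11] therefore exchanges the two operations. Finally, $\max_{|\lambda|\le\varepsilon}(\lambda t-\lambda^2/2)=j_\varepsilon(t)$, and the minimum is attained by coercivity. ∎

We use two small scales, $\beta=N^{-1/(3n-1)}$ and $w=\beta^{n/2}\le\beta$. They satisfy

$$\Gamma=N^2w^4=N\beta^{1-n}=N^{3/2}w\beta^{1/2}.\tag{3}$$

Split $\Omega$ into $\lceil1/w\rceil^n$ equal cubes, called *cells*. Since $Nw^n$ is a positive power of $N$, Chernoff's inequality shows that w.h.p. every cell contains between half and twice its expected number of sensors. From now on we fix distinct positions with this property and take $N$ large. All estimates are uniform over such positions.

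The network is then connected and $|\mathcal E|\asymp N^2$. For every $k$-dimensional affine subspace $E$,

$$|\{i:\operatorname{dist}(\mathbf x_i,E)\le s\}|\lesssim Ns^{n-k}\qquad(s\ge w).\tag{4}$$

*Lemma 2 (Primal value):* W.h.p.,

$$P\ge\sum_e j_\varepsilon(\xi_e-b)+c\inf_{\mathbf p\in\mathcal X}\sum_e\min\{1,(\ell_e(\mathbf p)-\ell_e-b)^2\}-CNL.\tag{5}$$

*Proof:* See Appendix A. ∎

Since $P\le\mathcal J_\varepsilon(\mathbf x)=\sum_ej_\varepsilon(\xi_e)$, the law of large numbers gives $P\asymp N^2$ w.h.p.

## III. A Mixture of One-Dimensional Configurations

If $b=0$, Lemma 2 shows that no configuration improves on the true one by more than $O(NL)$. We now construct a point of $\mathcal K$ that improves on it by much more.

Let $\mu$ be the rotation-invariant measure on the unit sphere normalized by

$$\|\mathbf v\|=\int|\boldsymbol\theta\cdot\mathbf v|\,d\mu(\boldsymbol\theta),\tag{6}$$

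and let $|\mu|$ be its total mass. Identity (6) expresses the true distances as an average over projections onto lines. We perturb each projection separately, so as to fit the errors on the links nearly orthogonal to it.

Assume that $\xi$ is symmetric. Put $g_e=\operatorname{sgn}\xi_e$, $\psi_e=j_\varepsilon'(\xi_e)$, $\mathbf u_{ij}=(\mathbf x_i-\mathbf x_j)/\ell_{ij}$ and $\varphi(s)=\operatorname{sgn}(s)\mathbf 1_{\{|s|\le\beta\}}$. Let $\mathcal N_i$ be the set of sensors linked to sensor $i$. For a parameter $\Lambda\ge1$, define

$$t_i(\boldsymbol\theta)=\alpha\sum_{k\in\mathcal N_i}g_{ik}\,\varphi(\boldsymbol\theta\cdot\mathbf u_{ik}),\qquad\alpha=\frac{w}{\Lambda\sqrt{N\beta}}.$$

Let $\mathbf p^{\boldsymbol\theta}\in\mathcal X$ place sensor $i$ on the first coordinate axis, at $|\mu|(\boldsymbol\theta\cdot\mathbf x_i+t_i(\boldsymbol\theta))$. The average $\mathbf y$ of $\boldsymbol\ell(\mathbf p^{\boldsymbol\theta})$ with respect to $\mu/|\mu|$ belongs to $\mathcal K$. On links between sensors,

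$$y_{ij}=\int\big|\boldsymbol\theta\cdot(\mathbf x_i-\mathbf x_j)+t_i(\boldsymbol\theta)-t_j(\boldsymbol\theta)\big|\,d\mu(\boldsymbol\theta).\tag{7}$$

*Lemma 3 (Gain and cost):* There are constants $c_1,C_1,\Lambda_0>0$ such that, for all $\Lambda\ge\Lambda_0$, the vector $\mathbf h=\mathbf y-\boldsymbol\ell$ satisfies

$$\mathbb E\langle\boldsymbol\psi,\mathbf h\rangle\ge\frac{c_1\Gamma}{\Lambda}-C_1N,\qquad\mathbb E\|\mathbf h\|^2\le\frac{C_1\Gamma L}{\Lambda^2}+C_1N.$$

*Proof:* See Appendix B. ∎

**Theorem 1 (Symmetric errors):** Under Assumption 1, if $\xi$ is symmetric, then w.h.p.

$$P-D\ge c\,\Gamma/\log N.$$

*Proof:* Define

$$Z(\boldsymbol\psi)=\max_{\mathbf h\in\mathcal K-\boldsymbol\ell}\Big(\langle\boldsymbol\psi,\mathbf h\rangle-\tfrac12\|\mathbf h\|^2\Big).$$

Since $j_\varepsilon'$ is 1-Lipschitz, $j_\varepsilon(\xi_e-h)\le j_\varepsilon(\xi_e)-\psi_eh+h^2/2$. Lemma 1 gives $D\le\mathcal J_\varepsilon(\mathbf x)-Z$, and Lemma 2 then gives $P-D\ge Z-CNL$ w.h.p. Lemma 3 with $\Lambda=C_1L/c_1$ gives $\mathbb EZ\gtrsim\Gamma/L$.

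It remains to show that $Z$ concentrates. It is convex and differentiable, and its gradient is the projection $\mathbf h^*$ of $\boldsymbol\psi$ onto $\mathcal K-\boldsymbol\ell$. This set contains $\mathbf 0$, so $\langle\boldsymbol\psi-\mathbf h^*,\mathbf h^*\rangle\ge0$ and $\|\nabla Z\|^2\le2Z$.

The convex Poincaré inequality [12, Ch. 3] states that $\operatorname{Var}f\le4\varepsilon^2\,\mathbb E\|\nabla f\|^2$ for a differentiable convex function $f$ of independent variables in $[-\varepsilon,\varepsilon]$. Hence $\operatorname{Var}Z\le8\varepsilon^2\,\mathbb EZ$, and Chebyshev's inequality gives $Z\ge\mathbb EZ/2$ w.h.p. Finally, $NL=o(\Gamma/L)$. ∎

Positive bias has a simpler and larger effect.

**Theorem 2 (Positively biased errors):** Under Assumption 1, if $b>0$, then w.h.p. $P-D\ge cN^2$.

*Proof:* For each sensor $i$, take the configuration obtained from $\mathbf x$ by moving that sensor a distance $s$, and give it weight $b/(2s)$. Give the remaining weight to $\mathbf x$, and let $s\to\infty$. The averaged distance vectors converge to a point of $\mathcal K$. It equals $\ell_e+b$ on links between sensors and $\ell_e+b/2$ on anchor links. Therefore

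$$D\le\sum_ej_\varepsilon(\xi_e-b)+O(N).$$

It now suffices to show that the infimum in (5) is $\gtrsim N^2$. There are no $n+2$ points in $\mathbb R^n$ with all pairwise distances equal to $b$. By compactness, there is $\eta\in(0,1)$ such that any $n+2$ points include a pair whose distance differs from $b$ by more than $2\eta$.

A fixed cube in $\Omega$ of diameter $\min\{\eta,r\}$ contains $\gtrsim N$ sensors, all linked to each other. For any $\mathbf p$, every $n+2$ of them span a link with $|\ell_e(\mathbf p)-\ell_e-b|>\eta$. By averaging, at least a fraction $\binom{n+2}{2}^{-1}$ of their pairs have this property. ∎

*Remark 1 (Consequence for the algorithm of [1]):* The multiplier update [1, Eq. (11)] gives $F(\boldsymbol\lambda^t,\mathbf p^t)=\mathcal J_\varepsilon(\mathbf p^t)$. Hence

$$F(\boldsymbol\lambda^t,\mathbf p^t)-\inf_{\mathbf p\in\mathcal X}F(\boldsymbol\lambda^t,\mathbf p)\ge P-D$$

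for every iteration, initialization and proximal coefficient. Under either theorem, $F$ has no saddle point w.h.p., and no multiplier certifies even the global minimizer to better than the stated accuracy. This does not conflict with convergence to a critical point.

*Remark 2 (Comparison with the convex underestimator):* The relaxation of [2], [3] minimizes $\sum_ej_\varepsilon((\ell_e(\mathbf p)-d_e)_+)$. For symmetric errors, this function equals $(1/2+o(1))P$ at $\mathbf x$ w.h.p. That relaxation thus loses at least about half of the optimal value. The next section shows that, on complete networks, (2) loses a vanishing fraction.

## IV. Sharpness Analysis

In this section $r\ge\sqrt n$, so the network is complete. Distance vectors are restricted to pairs of sensors.

For a set $S$ of sensors, let $\boldsymbol\delta_S$ have entry 1 on the pairs separated by $S$ and 0 elsewhere. The *cut cone* $\mathrm{CUT}$ consists of the sums $\sum_S\nu_S\boldsymbol\delta_S$ with $\nu_S\ge0$. It is closed and contains the distance vector of any points on a line. By (6), it contains the restriction of every element of $\mathcal K$.

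To control the cuts that occur near $\boldsymbol\ell$, we use a stability inequality. For a Borel set $A\subset\Omega$, put $A^c=\Omega\setminus A$. Call a pair $(\mathbf z,\mathbf z')\in\Omega^2$ *bad* if both points lie in one of $A,A^c$ and their midpoint lies in the other. Let $T(A)$ be the Lebesgue measure of the set of bad pairs.

*Lemma 4 (Stability of half-spaces):* Let $\Omega$ be any convex body in $\mathbb R^n$, $n\ge1$. For every Borel set $A\subset\Omega$, there is a closed half-space $H$ whose boundary meets $\Omega$ such that

$$|A\,\triangle\,(H\cap\Omega)|\le C_n\sqrt{T(A)}.$$

*Proof:* See Appendix C. ∎

For a constant $B\ge\sqrt n$, let $\mathcal C=\{\mathbf y\in\mathrm{CUT}:\|\mathbf y\|_\infty\le B\}$. This convex set contains $\boldsymbol\ell$. For a vector $\mathbf g$ of independent uniform signs, put

$$W(\rho)=\mathbb E\sup\{\langle\mathbf g,\mathbf y-\boldsymbol\ell\rangle:\mathbf y\in\mathcal C,\ \|\mathbf y-\boldsymbol\ell\|\le\rho\}.$$

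*Lemma 5 (Local width of the cut cone):* $W(\sqrt\Gamma)\lesssim\Gamma L^{7/2}$.

*Proof:* See Appendix D. ∎

**Theorem 3 (Matching upper bound):** Under Assumption 1, if $r\ge\sqrt n$ and $b=0$, then w.h.p.

$$P-D\le C\,\Gamma\log^8N.$$

In particular, for complete networks with symmetric errors, w.h.p. the gap is $N^{6/5+o(1)}$ for $n=2$ and $N^{5/4+o(1)}$ for $n=3$.

*Proof:* Let $\Phi(\mathbf y)=\sum_{i<j\le N}j_\varepsilon(d_{ij}-y_{ij})$, and let $\hat{\mathbf y}$ minimize $\Phi$ over $\mathrm{CUT}$. Lemma 1 gives $D\ge\Phi(\hat{\mathbf y})$. Also, $P\le\mathcal J_\varepsilon(\mathbf x)\le\Phi(\boldsymbol\ell)+O(N)$ w.h.p. It suffices to bound $\Phi(\boldsymbol\ell)-\Phi(\hat{\mathbf y})$.

We first show that $\hat{\mathbf y}$ is bounded. By the exponential moment assumption, w.h.p. $\sum_j|d_{ij}|\lesssim N$ for all $i$. We use

$$\varepsilon|t|-\varepsilon^2/2\le j_\varepsilon(t)\le\varepsilon|t|.\tag{8}$$

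Since $\Phi(\hat{\mathbf y})\le\Phi(\mathbf 0)\lesssim N^2$, some sensor $k$ has $\sum_j\hat y_{kj}\lesssim N$. Given another sensor $i$, move it to the side of $k$ in every cut of a representation of $\hat{\mathbf y}$. Only the links at $i$ change, and their total loss becomes $O(N)$. Optimality therefore gives $\sum_j\hat y_{ij}\lesssim N$ for every $i$. Averaging the inequality $\hat y_{ij}\le\hat y_{il}+\hat y_{lj}$ over $l$ shows that $\hat{\mathbf y}\in\mathcal C$ for a deterministic constant $B$.

Put $\Psi(\mathbf y)=\Phi(\mathbf y)-\Phi(\boldsymbol\ell)$. Since $b=0$ and $R''$ is bounded below on $[-B,B]$, we have $\mathbb E\Psi(\mathbf y)\ge c\|\mathbf y-\boldsymbol\ell\|^2$ on $\mathcal C$. Let $\rho=\sqrt\Gamma L^4$. Convexity of $\mathcal C$ and Lemma 5 give

$$W(\rho)\le L^4W(\sqrt\Gamma)\lesssim\rho^2L^{-1/2}.$$

The summands of $\Psi$ are independent, are $\varepsilon$-Lipschitz in $y_{ij}$, and vanish at $\ell_{ij}$. The symmetrization and contraction inequalities [12, Ch. 11] thus give

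$$\mathbb E\sup_{\mathbf y\in\mathcal C,\ \|\mathbf y-\boldsymbol\ell\|\le\rho}\big(\mathbb E\Psi(\mathbf y)-\Psi(\mathbf y)\big)\le2\varepsilon W(\rho).$$

The supremum is nonnegative. By Markov's inequality, w.h.p. $\Psi(\mathbf y)\ge c\|\mathbf y-\boldsymbol\ell\|^2-c\rho^2/2$ throughout this set. In particular, $\Psi>0$ at the points of $\mathcal C$ at distance $\rho$ from $\boldsymbol\ell$.

By convexity, $\Psi\le0$ on the segment from $\boldsymbol\ell$ to $\hat{\mathbf y}$. Hence $\|\hat{\mathbf y}-\boldsymbol\ell\|<\rho$, and $\Psi(\hat{\mathbf y})\ge-c\Gamma L^8/2$. ∎

## V. Conclusions

In the dense random model of Assumption 1, the Lagrange dual of Huber localization has a polynomially large gap under symmetric errors. Under positive bias, it loses a constant fraction of the optimal value. For complete networks with symmetric errors, the best dual certificate has relative error $N^{-4/5+o(1)}$ in the plane and $N^{-3/4+o(1)}$ in space. We have not determined the logarithmic factors. Our matching upper bound covers only complete networks, and extending it to every fixed range remains open.

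## Appendix A: Proof of Lemma 2

Let $Y_h=j_\varepsilon(\xi-h)-j_\varepsilon(\xi-b)$. We claim that there are $\gamma>0$ and $c\in(0,1]$ such that

$$\mathbb Ee^{-\gamma Y_h}\le\exp\big(-\gamma c\min\{1,(h-b)^2\}\big)\qquad(h\in\mathbb R).\tag{9}$$

*Case 1: $|h-b|$ is large.* By (8), $Y_h\ge\varepsilon|h-b|-2\varepsilon|\xi-b|-\varepsilon^2/2$. So there are $\gamma_0,h_0>0$ with $\mathbb Ee^{-\gamma_0Y_h}\le e^{-\gamma_0}$ whenever $|h-b|\ge h_0$. Jensen's inequality gives the same bound with any $\gamma\in(0,\gamma_0]$ in place of $\gamma_0$.

*Case 2: $|h-b|\le h_0$.* Here $\mathbb EY_h\ge2c(h-b)^2$ for some $c\in(0,1]$, and $|Y_h|\le\varepsilon|h-b|$. Hoeffding's lemma gives (9) for $\gamma\le2c/\varepsilon^2$.

W.h.p. $\sum_e|\xi_e|\lesssim N^2$. Comparison with $\mathbf x$ and (8) then show that every link of a minimizer of (1) has length $O(N^2)$. By connectivity, all its coordinates are $O(N^3)$.

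A grid of mesh $N^{-2}$ in this box of configurations has $e^{O(NL)}$ points. Rounding to the grid changes $\mathcal J_\varepsilon$ by $O(1)$. For each grid point $\mathbf p$, multiply (9) over the links with $h=\ell_e(\mathbf p)-\ell_e$. Markov's inequality shows that

$$\mathcal J_\varepsilon(\mathbf p)\ge\sum_ej_\varepsilon(\xi_e-b)+c\sum_e\min\{1,(\ell_e(\mathbf p)-\ell_e-b)^2\}-CNL$$

fails with probability at most $e^{-\gamma CNL}$. A union bound with $C$ large completes the proof. ∎

## Appendix B: Proof of Lemma 3

By (4), each $t_i(\boldsymbol\theta)$ has $O(N\beta)$ nonzero terms. Khintchine's inequality gives

$$\big(\mathbb E\,t_i(\boldsymbol\theta)^6\big)^{1/6}\lesssim w/\Lambda.\tag{10}$$

In particular, $\mathbb Eh_e^2\lesssim1$ on the at most $mN$ anchor links. These contribute $O(N)$ to both estimates.

For a link between sensors $i,j$, write $\Delta=\boldsymbol\theta\cdot(\mathbf x_i-\mathbf x_j)$ and $\zeta=t_i(\boldsymbol\theta)-t_j(\boldsymbol\theta)$.

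*Gain.* The signs $\mathbf g$ are independent of the magnitudes $|\psi_e|$, and $\mathbf y$ depends only on the signs. Hence $\mathbb E[\psi_{ij}h_{ij}]=\mathbb E|\psi_{ij}|\cdot\mathbb E[g_{ij}y_{ij}]$.

We have $\zeta=\zeta'+2\alpha g_{ij}\varphi(\boldsymbol\theta\cdot\mathbf u_{ij})$, where $\zeta'$ is symmetric and independent of $g_{ij}$. Thus $\mathbb E[g_{ij}|\Delta+\zeta|]$ vanishes when $\varphi(\boldsymbol\theta\cdot\mathbf u_{ij})=0$. Otherwise it equals

$$\mathbb E\,\operatorname{proj}_{[-2\alpha,2\alpha]}(|\Delta|+\zeta').\tag{11}$$

This is nonnegative, because the projection is odd and nondecreasing.

Put $r_0=\min\{r,1\}$. There are $\gtrsim N^2$ sensor pairs with $r_0/4\le\ell_{ij}\le r_0$. For each, the directions with $\beta/2\le|\boldsymbol\theta\cdot\mathbf u_{ij}|\le\beta$ have measure $\gtrsim\beta$ and satisfy $|\Delta|\ge r_0\beta/8$.

Both $\alpha$ and the standard deviation of $\zeta'$ are $O(\beta/\Lambda)$. For large $\Lambda$ and these directions, Chebyshev's inequality gives $|\Delta|+\zeta'\ge2\alpha$ with probability at least $3/4$. Then (11) is at least $\alpha$. By (3), the total gain is $\gtrsim N^2\alpha\beta=\Gamma/\Lambda$.

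*Cost.* Using (6) and (7), write $h_{ij}=X_{ij}+X_{ji}+Q_{ij}$, where

$$X_{ij}=\alpha\sum_{k\in\mathcal N_i}g_{ik}\,\kappa(\mathbf u_{ij},\mathbf u_{ik}),\qquad\kappa(\mathbf u,\mathbf u')=\int\operatorname{sgn}(\boldsymbol\theta\cdot\mathbf u)\,\varphi(\boldsymbol\theta\cdot\mathbf u')\,d\mu,$$

$$Q_{ij}=\int\big(|\Delta+\zeta|-|\Delta|-\zeta\operatorname{sgn}\Delta\big)\,d\mu.$$

Reflecting $\boldsymbol\theta$ in the hyperplane orthogonal to $\mathbf u'$ reverses the sign of $\varphi(\boldsymbol\theta\cdot\mathbf u')$. On the support of this function, it changes $\boldsymbol\theta\cdot\mathbf u$ by at most $2\beta$. Therefore

$$|\kappa(\mathbf u,\mathbf u')|\le\mu\{\boldsymbol\theta:|\boldsymbol\theta\cdot\mathbf u|\le2\beta,\ |\boldsymbol\theta\cdot\mathbf u'|\le\beta\}.$$

Let $s$ be the sine of the angle between $\mathbf u$ and $\mathbf u'$. On the last set, $|\boldsymbol\theta\cdot\mathbf e|\le3\beta/s$ for a unit vector $\mathbf e\perp\mathbf u$ in their plane. For $n=2$, the set is empty if $s>4\beta$, and otherwise has measure $O(\beta)$. For $n=3$, its measure is $O(\beta\min\{1,\beta/s\})$.

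By (4), for $s_0\ge\beta$ there are $O(Ns_0^{n-1})$ indices $k$ for which this sine is at most $s_0$. Summing over dyadic ranges gives $\sum_k\kappa(\mathbf u_{ij},\mathbf u_{ik})^2\lesssim N\beta^{n+1}L$ in both dimensions. Since $\beta^n=w^2$,

$$\mathbb EX_{ij}^2\lesssim w^4L/\Lambda^2.$$

The integrand of $Q_{ij}$ is nonnegative and vanishes unless $|\zeta|>|\Delta|$. It is therefore at most $2\min\{|\zeta|,|\zeta|^3/\Delta^2\}$. By (10) and Minkowski's inequality,

$$(\mathbb EQ_{ij}^2)^{1/2}\lesssim\frac w\Lambda\int\min\{1,w^2/\Delta^2\}\,d\mu\lesssim\frac w\Lambda\min\{1,w/\ell_{ij}\}.$$

By (4), $\sum_j\min\{1,w^2/\ell_{ij}^2\}\lesssim Nw^2L$. Summing over the links between sensors gives a total cost of $O(N^2w^4L/\Lambda^2)=O(\Gamma L/\Lambda^2)$. ∎

## Appendix C: Proof of Lemma 4

Write $T=T(A)$. A random pair whose joint density is at most $M$ is bad with probability at most $MT$. Define

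$$\mathcal U_A(\mathbf z)=\{\mathbf v:\mathbf z+\mathbf v\in A,\ \mathbf z-\mathbf v\in A\},\qquad\sigma_A(\mathbf z)=|\mathcal U_A(\mathbf z)|.$$

The function $\sigma_A(\mathbf z)=(\mathbf 1_A*\mathbf 1_A)(2\mathbf z)$ is continuous and vanishes outside $\Omega$. Fix $\delta>0$ with $T\le\eta\delta^2$, where $\eta>0$ is a sufficiently small constant depending only on $n$. Put $q=2^{-n-1}$.

*Step 1: $\sigma_A\ge q^n\delta$ on the convex hull of $\{\sigma_A\ge\delta\}$.*

Suppose that $\sigma_A(\mathbf z)\ge\delta$ and $\sigma_A(\mathbf z')\ge q\delta$. Let $U,U'$ be independent and uniform on $\mathcal U_A(\mathbf z)$ and $\mathcal U_A(\mathbf z')$. Each of the pairs $(\mathbf z+U,\mathbf z'+U')$ and $(\mathbf z-U,\mathbf z'-U')$ is bad with probability at most $\eta/q\le1/4$.

Hence $(U+U')/2$ lies in $\mathcal U_A((\mathbf z+\mathbf z')/2)$ with probability at least $1/2$. Its density is at most $2^n/\delta$, so

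$$\sigma_A\big((\mathbf z+\mathbf z')/2\big)\ge q\delta.$$

Now let $\sigma_A\ge\delta$ at both ends of a segment. Every dyadic point of the segment is reached from an endpoint by repeatedly averaging with one of the two endpoints. The bound $q\delta$ is preserved at each step. By continuity, it holds on the whole segment.

For small $\eta$, the same argument applies with $q\delta,\dots,q^{n-1}\delta$ in place of $\delta$. By induction, $\sigma_A\ge q^k\delta$ at convex combinations of $k+1\le n+1$ points of $\{\sigma_A\ge\delta\}$. Carathéodory's theorem proves the claim. It holds equally for $A^c$.

*Step 2: No point has both $\sigma_A\ge q^n\delta$ and $\sigma_{A^c}\ge q^n\delta$.*

Suppose that the origin is such a point. Let $Y$ be any symmetric random vector with density at most $M$, and let $Y'$ be an independent copy. Then $Y/2$ is the midpoint of $(Y+Y')/2$ and $(Y-Y')/2$, and this pair has density at most $2^nM^2$. Considering also the pairs $(Y,Y')$ and $(Y,-Y')$, we obtain

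$$\Pr(Y/2\notin A)\le3\Pr(Y\notin A)+(2+2^n)M^2T.$$

The same holds for $A^c$.

Let $U,V$ be independent and uniform on $\mathcal U_A(\mathbf 0)$ and $\mathcal U_{A^c}(\mathbf 0)$. Applying the last inequality twice shows that, with probability $1-O(\eta)$,

$$-U/2,\ U/4\in A,\qquad-V/2,\ V/4\in A^c.$$

The point $X=(U+V)/2$ lies in $\Omega$. On the above event, one of two cases occurs:

- If $X\in A$, the pair $(X,-U/2)$ is bad, since its midpoint is $V/4$.
- If $X\in A^c$, the pair $(X,-V/2)$ is bad, since its midpoint is $U/4$.

Both pairs have density at most $4^n/(q^n\delta)^2$. Thus $1\le O(\eta)$, which is false for small $\eta$.

*Step 3: Separation.*

By Steps 1 and 2, the convex hulls of $\{\sigma_A\ge\delta\}$ and $\{\sigma_{A^c}\ge\delta\}$ are disjoint. So there is a closed half-space $H$ with $\sigma_A<\delta$ outside $H$ and $\sigma_{A^c}<\delta$ in its interior. If one hull is empty, we take $H$ disjoint from $\Omega$ or containing it.

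Let $A'=A\setminus H$. A pair of points of $A'$ is either bad or has its midpoint in $A'$. Consequently,

$$|A'|^2\le T+2^n\int_{A'}\sigma_A\le T+2^n\delta|A'|,$$

and so $|A'|\le\sqrt T+2^n\delta$. The same bound holds for $A^c\cap\operatorname{int}H$.

If $\partial H$ misses $\Omega$, translate it until it touches $\Omega$. This changes $H\cap\Omega$ only by a null set. Half-spaces whose boundary meets $\Omega$ form a compact family, so we may let $\delta\downarrow\sqrt{T/\eta}$. ∎

## Appendix D: Proof of Lemma 5

Here $\Omega=[0,1]^n$. Call $H$ *admissible* if it is empty or is a closed half-space whose boundary meets $\Omega$. Put $z_H=1$ in the first case and $z_H=\operatorname{dist}(\cdot,\partial H)$ in the second. Let $\omega(\mathbf v)=\prod_k\min\{v_k,1-v_k\}$. We begin with a weighted estimate.

*Lemma 6:* If $H$ is admissible and $G=A\triangle(H\cap\Omega)$, then

$$\int_G\omega\,z_H\le C_2\big(T(A)+|G|^2\big).$$

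*Proof:* Fix $\mathbf z\in G$. The vectors $\mathbf v$ with $\mathbf z\pm\mathbf v\in\Omega$ form a centered box of volume $2^n\omega(\mathbf z)$ inside the unit ball. By Brunn's concavity principle, every one-dimensional marginal of this box is even and unimodal. Hence, for a set of $\mathbf v$ of volume $\gtrsim\omega(\mathbf z)z_H(\mathbf z)$, both points $\mathbf z\pm\mathbf v$ are on the same side of $H$ as $\mathbf z$.

For each such $\mathbf v$, either the pair $(\mathbf z-\mathbf v,\mathbf z+\mathbf v)$ is bad or one of its points lies in $G$. The pairs $(\mathbf z,\mathbf v)$ of the first kind have measure at most $T(A)$. Those of the second kind have measure at most $2|G|^2$. ∎

Divide each cell among its sensors into Borel regions $\Omega_i$. Give each sensor an equal share of the concentric cube of half the side, and an equal share of the rest of the cell. Let $\omega_i$ be the value of $\omega$ at the center of the cell of $\mathbf x_i$. Then $\Omega_i$ lies within distance $\sqrt nw$ of $\mathbf x_i$, and

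$$|\Omega_i|\asymp\frac1N,\qquad\int_{\Omega_i}\omega\gtrsim\frac{\omega_i}N,\qquad\sum_i\frac1{\omega_i}\lesssim NL^3.\tag{12}$$

The last bound comes from a product of $n\le3$ harmonic sums.

Fix $\mathbf y=\sum_S\nu_S\boldsymbol\delta_S\in\mathcal C$ with $\|\mathbf y-\boldsymbol\ell\|\le\sqrt\Gamma=Nw^2$. Put $A_S=\bigcup_{i\in S}\Omega_i$ and $T_S=T(A_S)$. Complementing $S$ if necessary, assume $|A_S|\le1/2$. Since $\sum_j|\Omega_j|y_{ij}\le B$,

$$\sum_{S\ni i}\nu_S\le2B\qquad\text{for all }i.\tag{13}$$

*Step 1: Bad pairs.*

Set $y(\mathbf z,\mathbf z')=y_{ij}$ on $\Omega_i\times\Omega_j$, with $y_{ii}=0$. Writing $\bar{\mathbf z}=(\mathbf z+\mathbf z')/2$, we have

$$2\sum_S\nu_ST_S=\iint\big[y(\mathbf z,\bar{\mathbf z})+y(\bar{\mathbf z},\mathbf z')-y(\mathbf z,\mathbf z')\big]\,d\mathbf z\,d\mathbf z'.$$

Each of the three pairs in the integrand has density at most $2^n$. Replacing $\mathbf y$ by $\boldsymbol\ell$ therefore changes the integral by $O(N^{-2}\|\mathbf y-\boldsymbol\ell\|_1)=O(w^2)$.

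For $\boldsymbol\ell$, the integrand has the form $\|\mathbf v\|+\|\mathbf v'\|-\|\mathbf v+\mathbf v'\|$, where $\mathbf v$ and $\mathbf v'$ are within $O(w)$ of $(\mathbf z'-\mathbf z)/2$. Let $\mathbf e$ be the unit vector along $\mathbf z'-\mathbf z$. The integrand is at most

$$(\|\mathbf v\|-\mathbf e\cdot\mathbf v)+(\|\mathbf v'\|-\mathbf e\cdot\mathbf v')\lesssim w^2/\|\mathbf z-\mathbf z'\|.$$

This is integrable because $n\ge2$. Hence

$$\sum_S\nu_ST_S\lesssim w^2.\tag{14}$$

*Step 2: Weights of the cuts.*

Let $w\le s\le1$ and $O_s=\{\omega\le2C_2s\}$. Direct integration gives $|O_s|\lesssim s(1+\log(1/s))^{n-1}\lesssim sL^2$.

If $|A_S|\le s$, Lemma 6 with $H=\emptyset$ gives $|A_S\setminus O_s|\le T_S/(2s)+|A_S|/2$. Thus $|A_S|\le2|A_S\cap O_s|+T_S/s$. By (13) and (14),

$$\sum_{S:\,|A_S|\le s}\nu_S|A_S|\lesssim sL^2+w^2/s\lesssim sL^2.$$

Call $S$ *small* if $|A_S|\le w$, and *large* otherwise. Taking $s=w$, and then summing over dyadic ranges of $|A_S|$, gives

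$$\sum_{S\text{ small}}\nu_S|A_S|\lesssim wL^2,\qquad\sum_{S\text{ large}}\nu_S\lesssim L^3.\tag{15}$$

*Step 3: Approximation by half-spaces.*

Take $H_S=\emptyset$ for small $S$. For large $S$, take $H_S$ from Lemma 4 applied to $A_S$. Define

$$G_S=A_S\triangle(H_S\cap\Omega),\qquad I_S=S\triangle\{i:\mathbf x_i\in H_S\},\qquad f_S=|I_S|/N.$$

If $i\in I_S$ and $z_{H_S}(\mathbf x_i)>2\sqrt nw$, then $\Omega_i\subset G_S$, and $z_{H_S}\ge z_{H_S}(\mathbf x_i)/2$ on $\Omega_i$. By (4), $I_S$ has $O(Nw)$ other elements.

For large $S$, we thus have $|G_S|\lesssim\sqrt{T_S}$ and $f_S\lesssim\sqrt{T_S}+w$. For small $S$, we have $f_S\asymp|G_S|=|A_S|\le w$. By (14), (15) and the Cauchy–Schwarz inequality,

$$\sum_S\nu_S|G_S|^2\lesssim w^2L^2,\qquad\sum_S\nu_Sf_S^{\,k}\lesssim w^kL^3\quad(k=1,\tfrac32,2).\tag{16}$$

Lemma 6 and (12) also give

$$\sum_S\nu_S\frac1N\sum_{i\in I_S}\omega_iz_{H_S}(\mathbf x_i)\lesssim\sum_S\nu_S\big(T_S+|G_S|^2+wf_S\big)\lesssim w^2L^3.\tag{17}$$

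For admissible $H$, let $\chi^H_j=1$ if $\mathbf x_j\in H$ and $\chi^H_j=-1$ otherwise. Define three kinds of vectors:

- $\boldsymbol\delta_H$ is the cut induced by $H$.
- $\mathbf v_{i,H}$ has entry $\chi_j^H$ on each pair $\{i,j\}$, and is zero on pairs not containing $i$.
- $\mathbf q_{I,H}$ has entry $\chi_i^H\chi_j^H$ on each pair $\{i,j\}\subset I$, and is zero elsewhere.

The sign of $i$ in the cut $S$ is $\chi_i^{H_S}(1-2\cdot\mathbf 1_{I_S}(i))$. Expanding products of these signs yields

$$\boldsymbol\delta_S=\boldsymbol\delta_{H_S}+\sum_{i\in I_S}\chi_i^{H_S}\mathbf v_{i,H_S}-2\mathbf q_{I_S,H_S}.\tag{18}$$

*Step 4: A subspace that does not depend on $\mathbf y$.*

For each $s=2^k\beta\in[\beta,2]$, choose an $s$-net of the unit sphere with $O(s^{1-n})$ points. For each sensor $i$ and each such $s$, list the half-spaces

$$\{\mathbf z:\boldsymbol\theta\cdot(\mathbf z-\mathbf x_i)\ge t\},\qquad\boldsymbol\theta\text{ in the net},\quad t\in s\mathbb Z,\quad|t|\le s/\omega_i.$$

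Let $\Pi$ be the orthogonal projection onto the span of $\boldsymbol\ell$, all $\mathbf v_{i,\emptyset}$, and all $\mathbf v_{i,H}$ with $H$ listed for $i$. The last vectors are defined as above, whether or not $H$ is admissible. By (12) and (3),

$$\operatorname{rank}\Pi\lesssim\beta^{1-n}\sum_i\omega_i^{-1}\lesssim\Gamma L^3.\tag{19}$$

Write an admissible half-space as $H=\{\mathbf z:\boldsymbol\theta\cdot(\mathbf z-\mathbf x_i)\ge t\}$ with $\|\boldsymbol\theta\|=1$, so that $|t|=z_H(\mathbf x_i)$. Choose the least scale $s\ge\omega_i|t|$. Then $s\le\beta+2\omega_i|t|$.

Round $\boldsymbol\theta$ to the net, and round $t$ toward zero to a multiple of $s$. This gives a listed half-space. Only sensors within distance $O(s)$ of $\partial H$ change sides, and by (4) there are $O(Ns)$ of them. With $\Pi^\perp=\mathrm{Id}-\Pi$, it follows that

$$\|\Pi^\perp\mathbf v_{i,H}\|\lesssim\sqrt{Ns}\lesssim\sqrt{N\beta}\,\big(1+\omega_iz_H(\mathbf x_i)/\beta\big).\tag{20}$$

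For $H=\emptyset$, the left side is zero.

*Step 5: The random signs.*

Let $\Xi$ be the least number such that, for all admissible $H$, all $i$ and all nonempty $I$,

$$|\langle\mathbf g,\Pi^\perp\boldsymbol\delta_H\rangle|\le\Xi N,\qquad|\langle\mathbf g,\Pi^\perp\mathbf v_{i,H}\rangle|\le\Xi\|\Pi^\perp\mathbf v_{i,H}\|,\qquad|\langle\mathbf g,\Pi^\perp\mathbf q_{I,H}\rangle|\le\Xi|I|^{3/2}.$$

Half-spaces induce $N^{O(1)}$ sign patterns on the sensors, and there are at most $N^k$ sets $I$ of size $k$. Also, $\|\boldsymbol\delta_H\|\le N$ and $\|\mathbf q_{I,H}\|\le|I|$. Hoeffding's inequality and a union bound give

$$\Pr(\Xi>t)\le N^{O(1)}\sum_{k=1}^NN^ke^{-kt^2/2}.$$

Hence $\mathbb E\Xi\lesssim\sqrt L$.

Now sum (18) with the weights $\nu_S$, noting that $\boldsymbol\delta_\emptyset=\mathbf 0$. By (15)–(17) and (20),

$$\langle\mathbf g,\Pi^\perp\mathbf y\rangle\lesssim\Xi L^3\Big[N+N^{3/2}\beta^{1/2}\big(w+w^2/\beta\big)+N^{3/2}w^{3/2}\Big]\lesssim\Xi\,\Gamma L^3.$$

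The last step uses $w\le\beta$ and (3). Since $\Pi^\perp\boldsymbol\ell=\mathbf 0$, we obtain, uniformly in $\mathbf y$,

$$\langle\mathbf g,\mathbf y-\boldsymbol\ell\rangle\le\sqrt\Gamma\,\|\Pi\mathbf g\|+C\,\Xi\,\Gamma L^3.$$

Finally, $\mathbb E\|\Pi\mathbf g\|^2=\operatorname{rank}\Pi$. Taking expectations and using (19) gives $W(\sqrt\Gamma)\lesssim\Gamma L^{7/2}$. ∎
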